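# Lower bounds for sparse classifiers in high dimensions: L1 and Slope can miss the minimax rate by a square root

Claude

*Autonomous unpublished manuscript*

## Abstract

Dedieu's L2 error bound for L1- and Slope-regularized Support Vector Machines has two terms. One is proportional to the scale $\sigma$ of the score and the other to the scale $\mu$ of the design. We determine how far each can be improved. Let $d=k\log(ep/k)$, let the risk grow quadratically with constant $\kappa$ around a $k$-sparse minimizer, and let the constants lie in an explicit range, which includes $\sigma^2\le\min(\mu^2,\kappa)$ and a sample size condition.

For designs with $q$ moments, $2\le q\le\log(n/d)$, the minimax error is $\kappa^{-1}\{\sigma\sqrt{d/n}+\mu(d/n)^{1-1/q}\}$ up to a factor $O(\sqrt q)$, and best subset selection attains it. Yet when $p/n$ is large, there is a sub-Gaussian distribution on which every strictly monotone symmetric convex penalty, however tuned, has error of order at least $(\mu/\kappa)\sqrt{k\log(p/n)/n}$. For $n\le k^2\le p$, the same holds up to logarithms for statistical query algorithms with polynomially many queries. With $\mu=\kappa=1$, $\sigma=k^{-1/2}$, $p=n^2$ and $k\log n\lesssim n\le k^2$, the two rates are $k/n$ and $\sqrt{k/n}$ up to logarithms. The examples use the fact that the assumptions bound the Hessian only from below.

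## 1 Introduction

Sparse estimators are usually computed by replacing the number of non-zero coefficients with a convex penalty, and one wants to know what this costs. For least squares on a well-conditioned design it costs only a constant. With $n$ samples, $p$ features and $k$ non-zero coefficients, the Lasso and Slope (Bogdan et al., 2015) have L2 error of order $\sqrt{k\log(p/k)/n}$ times the noise level, which is minimax (Bellec et al., 2018). Polynomial gaps between best subset selection and tractable methods appear when the restricted eigenvalue tends to zero (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024).

For Support Vector Machines (SVM), the literature has concentrated on upper bounds. Peng et al. (2016) obtained the rate $\sqrt{k\log(p)/n}$. Alquier et al. (2019) and Chinot et al. (2020) treated general Lipschitz losses and penalties, with bounds proportional to the scale of the design. Dedieu (2018) separated two sources of error. At a fixed confidence level, and for $p\le k^{3/2}$, his bound for L1 and Slope reads

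$$\|\hat\beta-\beta^*\|_2\lesssim \frac{M}{\kappa}\sqrt{\frac{k\log(p/k)}{n}}+\frac{\mu(k)}{\kappa}\sqrt{\frac{1+k^{-1}\log(p/k)}{n}}. \tag{1}$$

Here $\kappa$ is a restricted eigenvalue of the Hessian, $M$ measures the score at the theoretical minimizer $\beta^*$, and $\mu(k)$ measures the whole design. A sequel (Dedieu, 2019) has a second term of the form $\mu(k)\kappa^{-1}\sqrt{k/n}$. The second term comes from restricted strong convexity and has no counterpart in least squares. Since only support vectors enter the score, it can be the leading term. Neither paper gives a lower bound.

There is reason to expect a smaller second term. In dense problems with bounded gradients, Carmon et al. (2023) showed that the non-linear part of a convex loss costs only order $1/n$ at fixed dimension, up to a logarithm. Sakaue (2026) proved sharp online bounds in the same spirit. These results do not address sparsity or its convex relaxations.

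**What this paper is about:** We determine both terms for the hinge loss. We keep the smoothness, score and curvature assumptions behind (1), and measure the design by a dimension-free moment bound. In the parameter range of Assumption 5 we prove three things.

- The first term is necessary. With $q$ moments, the optimal second term is $(k\log(ep/k)/n)^{1-1/q}$, up to a factor $O(\sqrt q)$. For sub-Gaussian designs it is $k/n$ up to logarithms.
- When $p/n$ is large, L1, Slope and all other strictly monotone symmetric convex penalties need a second term $\sqrt{k\log(p/n)/n}$, even for sub-Gaussian designs. L1 and Slope attain this order when $p\ge n^2$.
- When $n\le k^2\le p$, statistical query algorithms with polynomially many queries gain at most logarithmic factors over L1 and Slope.

Thus a restricted eigenvalue of constant order does not make convex relaxation harmless for the SVM. We know of no earlier result showing this.

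Section 2 lists the assumptions. Section 3 gives the minimax rate and the lower bound for convex penalties. Section 4 gives the matching upper bound and the statistical query bound. Proofs are in the appendices.

## 2 General assumptions for the hinge loss

We observe independent pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, with law $P$. We write $z=yx$, let $P_n$ denote the empirical mean, and set

$$\mathcal L(\beta)=\mathbb E(1-\langle z,\beta\rangle)_+,\qquad \mathcal L_n(\beta)=P_n(1-\langle z,\beta\rangle)_+,\qquad d=k\log(ep/k).$$

The Euclidean norm is $\|\cdot\|$, and errors are never squared. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.1 Differentiability of the theoretical loss

**Assumption 1.** $\mathcal L$ is twice continuously differentiable, with $\nabla\mathcal L(\beta)=-\mathbb E[\mathbf 1\{\langle z,\beta\rangle<1\}z]$. It has a unique minimizer $\beta^*$, and $\|\beta^*\|_0\le k$.

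### 2.2 Sub-Gaussian score

The score $\xi=\mathbf 1\{\langle z,\beta^*\rangle<1\}z$ is centered. Let $\|W\|_{\psi_2}=\inf\{s:\mathbb E e^{W^2/s^2}\le2\}$.

**Assumption 2.** $\|\xi_j\|_{\psi_2}\le\sigma$ for all $j$.

This implies Assumption 3 of Dedieu (2018) with $M=C\sigma$.

### 2.3 Moments of the design

**Assumption 3($q$).** $\|\langle z,v\rangle\|_{L_q}\le\mu\sqrt q$ for every unit vector $v$.

This replaces Assumption 4.1 of Dedieu (2018). Testing that assumption on a coordinate vector gives $\mu(k)\ge\sqrt{k/n}\sum_i|x_{ij}|$, which grows like $\sqrt{nk}$. The constant in the sequel grows like $\sqrt k$. Our lower bounds therefore do not contradict those theorems as stated. They show what the second term must be once its constant is dimension-free.

### 2.4 Curvature

**Assumption 4.** $\mathcal L(\beta^*+h)\ge\mathcal L(\beta^*)+\frac\kappa2\|h\|^2$ whenever $\|h\|\le r$.

It follows that $\nabla^2\mathcal L(\beta^*)\succeq\kappa I$, so the restricted eigenvalue condition holds on every cone.

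For $q\ge2$, let $\mathcal P_q$ be the set of laws satisfying Assumptions 1, 2, 3($q$) and 4. The sub-Gaussian class is $\mathcal P_\infty=\bigcap_{q\ge2}\mathcal P_q$.

### 2.5 Growth condition

Fix a small enough universal constant $c_0$ and a large enough universal constant $C_0$.

**Assumption 5.** We have $k\ge2$, $p\ge C_0k$, $\mu r\le1$, $\sigma^2\le\min(\mu^2,\kappa)$, and

$$C_0\,\mu\sqrt{d/n}\ \le\ \kappa r\ \le\ c_0\min(\mu,\sigma\sqrt k). \tag{2}$$

The left inequality is the usual requirement that the radius $r$ exceed the error.

The right inequality holds automatically, up to constants, when $q$ is fixed and the class is non-empty. Indeed, take $h=r\beta^*/\|\beta^*\|$, or any $k$-sparse $h$ of norm $r$ if $\beta^*=0$. Points with margin at least one keep zero loss, so $\kappa r^2/2\le\mathbb E|\langle\xi,h\rangle|\le r\min(\mu\sqrt q,\sigma\sqrt k)$.

## 3 Main results

The first theorem gives the minimax error.

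**Theorem 1.** Let Assumption 5 hold and let $2\le q\le\log(n/d)$.

(a) For every $P\in\mathcal P_q$, with probability at least $0.9$, every minimizer $\hat\beta$ of $\mathcal L_n$ over $k$-sparse vectors satisfies

$$\|\hat\beta-\beta^*\|\le\frac C\kappa\left\{\sigma\sqrt{\frac dn}+\mu\sqrt q\left(\frac dn\right)^{1-1/q}\right\}.$$

(b) For every estimator $\hat\beta$ there is $P\in\mathcal P_q$ under which, with probability at least $0.4$,

$$\|\hat\beta-\beta^*\|\ge\frac c\kappa\left\{\sigma\sqrt{\frac dn}+\mu\left(\frac dn\right)^{1-1/q}\right\}.$$

For $\mathcal P_\infty$, part (a) holds with second term $\mu(d/n)\sqrt{\log(n/d)}$, and part (b) holds with second term $\mu d/n$.

With two moments, no estimator improves on $(\mu/\kappa)\sqrt{d/n}$, even when $\sigma\ll\mu$. With more moments a polynomial improvement is possible. The second theorem shows that convex penalties do not achieve it.

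Call $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ a *strictly monotone symmetric convex penalty* if it has three properties:

- it is proper and convex;
- it is invariant under permutations and sign changes of the coordinates;
- at any point where it is finite, setting a non-zero coordinate to zero strictly decreases it.

Examples are L1, Slope with any positive weights, ridge and the elastic net, each with or without an L1-ball constraint.

**Theorem 2.** Let Assumption 5 hold and let $p\ge C_0n$. There is $P\in\mathcal P_\infty$ for which the following holds with probability at least $0.9$. Simultaneously for all strictly monotone symmetric convex penalties $\Omega$, every minimizer $\hat\beta$ of $\mathcal L_n+\Omega$ satisfies

$$\|\hat\beta-\beta^*\|\ge c\,\frac\mu\kappa\sqrt{\frac{k\log(p/n)}{n}}.$$

The penalty may therefore depend on the data and on $\beta^*$. The theorem also applies within the range $p\le k^{3/2}$ of (1), for instance at $n\asymp k^{5/4}$ and $p\asymp k^{3/2}$. Substituting specific constants in both theorems gives the separation.

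**Corollary 1.** Let $\mu=\kappa=1$, $r=c_0$, $\sigma=k^{-1/2}$, $p=n^2$ and $Ck\log n\le n\le k^2$. For every $P\in\mathcal P_\infty$, best subset selection has error at most $Ck(\log n)^{3/2}/n$ with probability at least $0.9$. For some $P\in\mathcal P_\infty$, with probability at least $0.9$, L1 and Slope have error at least $c\sqrt{k\log(n)/n}$ for all positive tuning parameters.

### 3.1 Restricted strong convexity on sparse vectors

Define the remainder

$$D_h(z)=(1-\langle z,\beta^*+h\rangle)_+-(1-\langle z,\beta^*\rangle)_++\langle\xi,h\rangle.$$

It is a non-negative, 1-Lipschitz function of $\langle z,h\rangle$ that vanishes at zero. Moreover,

$$\mathcal L_n(\beta^*+h)-\mathcal L_n(\beta^*)=P_nD_h-\langle P_n\xi,h\rangle,\qquad \mathbb ED_h=\mathcal L(\beta^*+h)-\mathcal L(\beta^*). \tag{3}$$

As in Carmon et al. (2023), we only need a lower bound on $P_nD_h$.

**Theorem 3.** Let Assumptions 1 and 3($q$) hold with $q\ge2$, $2k\le p$ and $d\le n$. Fix $\rho>0$. With probability at least $1-e^{-d}$, every $2k$-sparse $h$ with $\|h\|=\rho$ satisfies

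$$P_nD_h\ge\tfrac1{12}\,\mathbb ED_h-C\mu\sqrt q\,(d/n)^{1-1/q}\rho.$$

The tolerance has the order of the largest contribution that an event of probability $d/n$ can make to $\mathbb E|\langle z,h\rangle|$. Appendix B proves the theorem, and Appendix C deduces Theorem 1(a).

### 3.2 Why the restricted eigenvalue does not protect convex penalties

Suppose that many observations lie almost on the margin. Suppose also that, on these observations, a group of about $k$ relevant features has size $\gamma\ll1$, while the irrelevant features have size one.

For least squares, such observations would give curvature $\gamma^2$. The kink of the hinge loss instead gives linear growth $\gamma\|h\|$, which exceeds $\kappa\|h\|^2$ up to the radius $\rho\asymp\gamma/\kappa$. Observations further from the margin supply the curvature beyond that radius. All these observations lie on the correct side of the margin, so none enters the score.

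Now give the weak features a flat coefficient vector of norm $\rho$. Its L1 norm is about $\rho\sqrt k$. The irrelevant features can reproduce its fitted values near the margin at an L1 cost of about $\gamma\rho\sqrt{n/\log(p/n)}$. This is cheaper once $\gamma\lesssim\sqrt{k\log(p/n)/n}$.

Appendix D turns this picture into laws satisfying Assumptions 1–4. Appendices E and F use them to prove Theorems 1(b) and 2.

## 4 Upper and lower bounds for tractable estimators

### 4.1 Error bounds for L1 and Slope

Let $\lambda_j=\sqrt{\log(2pe/j)}$. The Slope norm is $|h|_\lambda=\sum_j\lambda_j|h|_{(j)}$, where $|h|_{(1)}\ge\dots\ge|h|_{(p)}$. The next bound follows from the standard contraction argument, as in Alquier et al. (2019). Its tuning is that of Dedieu (2018), up to constants.

**Theorem 4.** Let Assumption 5 hold and let $P\in\mathcal P_\infty$. Put $\eta=2C_1\sigma/\sqrt n$, where $C_1$ is the universal constant in (4). Let $\Omega$ be $\eta\lambda_k\|\cdot\|_1$ or $\eta|\cdot|_\lambda$. With probability at least $0.9$, every minimizer of $\mathcal L_n+\Omega$ satisfies

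$$\|\hat\beta-\beta^*\|\le C(\mu/\kappa)\sqrt{d/n}.$$

The proof is in Appendix C. For $p\ge n^2$, Theorems 2 and 4 match up to a universal constant.

### 4.2 Statistical query algorithms

A statistical query algorithm accesses $P$ through the oracle $\mathrm{VSTAT}(n)$, which models the accuracy of $n$ samples (Feldman et al., 2017a). Given a function $\phi$ with values in $[0,1]$, the oracle returns any number within

$$\max\left\{1/n,\ \sqrt{P\phi\,(1-P\phi)/n}\right\}$$

of the mean $P\phi$. Queries may be adaptive and randomized. Gradient methods can be implemented in this model (Feldman et al., 2017b), and it imposes neither convexity nor symmetry.

**Theorem 5.** Let Assumption 5 hold, let $p\ge k^2$, and let $J$ be an integer with $1\le J\le k/32$. Consider any algorithm that makes at most $p^J$ queries to $\mathrm{VSTAT}(n)$. There are $P\in\mathcal P_\infty$ and a valid oracle for which, with probability at least $0.9$,

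$$\|\hat\beta-\beta^*\|\ge\frac{c\,\mu}{\kappa\sqrt{\log n}}\min\left\{\sqrt{\frac{k}{Jn}},\ \frac{(k/J)^{3/2}}{n}\right\}.$$

In the setting of Corollary 1, this is at least $cJ^{-3/2}\sqrt{k/(n\log n)}$. The proof is in Appendix G. It places on the margin a variant of the negatively spiked design that Kelner et al. (2024) and Buhai et al. (2024) used for ill-conditioned least squares.

### 4.3 Limitations

Our examples have a large top Hessian eigenvalue, which the curvature assumptions allow. We make no claim under an additional upper bound on the Hessian, nor for the logistic loss. Theorem 5 concerns statistical queries and is not a hardness result for all polynomial-time algorithms. For $\mathcal P_\infty$, the second terms in the two parts of Theorem 1 differ by a factor $\sqrt{\log(n/d)}$.

# Appendices

Replacing $z$ by $z/\mu$ multiplies coefficients by $\mu$ and changes $(\sigma,\kappa,r)$ into $(\sigma/\mu,\kappa/\mu^2,\mu r)$. All statements are invariant under this change, so **we take $\mu=1$ in the proofs**. Assumption 5 then gives $r\le1$, $\sigma\le1$, $\kappa r\le c_0$ and $n\ge(C_0/c_0)^2d$.

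The letters $N,N'$ denote independent standard Gaussian variables. We use $\|N\|_{L_q}\le\sqrt q$ and $\|N\|_{\psi_2}\le2$.

## A Useful properties of sub-Gaussian random variables

The first lemma is a variant of Lemma 5 of Dedieu (2018), which follows Bellec et al. (2018). Put $\|W\|_*=\max_j|W|_{(j)}/\lambda_j$. By rearrangement, $|\langle W,h\rangle|\le\|W\|_*|h|_\lambda$.

**Lemma 1.** If $\|W_j\|_{\psi_2}\le s$ for all $j\le p$, then $\mathbb E\|W\|_*\le2s$. Independence is not needed.

**Proof:** Let $Z=p^{-1}\sum_je^{W_j^2/s^2}$, so that $Z\ge1$ and $\mathbb EZ\le2$. Then

$$|W|_{(j)}^2\le s^2\log(pZ/j)\le s^2\lambda_j^2(1+\log Z).$$

Jensen's inequality concludes. ∎

The coordinates of $P_n\xi$ have $\psi_2$-norm at most $C\sigma/\sqrt n$. By Markov's inequality there is a universal $C_1$ such that, with probability at least $0.98$,

$$\|P_n\xi\|_*\le C_1\sigma/\sqrt n. \tag{4}$$

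We also record that $k!\ge(k/e)^k$ gives $\sum_{j\le k}\lambda_j^2\le3d$.

The second lemma is a counting form of Gluskin's (1989) estimate for Gaussian polytopes.

**Lemma 2.** Let $p\ge C_0n$ and $p/2\le p'\le p$. Let $G_1,\dots,G_{p'}$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\tau=\sqrt{\log(p/n)}$. With probability at least $0.99$, every $\alpha\in\mathbb R^n$ satisfies $\langle G_j,\alpha\rangle\ge\tau\|\alpha\|$ for at least $n$ indices $j$.

**Proof:** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $0.99$, every halfspace of Gaussian measure $\nu$ contains at least $p'\nu/2-2\log(400\,\mathcal S)$ of the points. Here $\mathcal S\le(2ep/(n+1))^{n+1}$ bounds the shatter coefficient at $2p'$ points.

In our case $\nu=\mathbb P(N\ge\tau)\ge c\sqrt{n/p}/\tau$. The count is thus at least $n\{c\sqrt{p/n}/\tau-C\tau^2\}$, which exceeds $n$ when $C_0$ is large. ∎

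## B Proof of Theorem 3

We apply PAC-Bayesian smoothing, which Oliveira (2016) used for quadratic forms, to each dyadic level of the remainder. Put $F_v=D_{\rho v}/\rho$. Then $F_v\ge0$, $F_0=0$ and $|F_v-F_{v'}|\le|\langle z,v-v'\rangle|$.

For a random variable $W\in[0,1]$ we have $\mathbb Ee^W\le e^{2\mathbb EW}$ and $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$. Also $\log\binom p{2k}\le2d$.

**Step 1:** Let $T=\sqrt q(n/d)^{1/q}$. For $|S|=2k$, let $U_S$ be uniform on the unit ball of $\mathbb R^S$, and set

$$\varphi_S(z)=\mathbb P_{U_S}(|\langle z,U_S\rangle|>T).$$

Markov's inequality gives $\mathbb E\varphi_S\le d/n$. By a Chernoff bound and a union bound, with probability at least $1-e^{-d}/2$ we have $P_n\varphi_S\le Cd/n$ for all $S$.

**Step 2:** For $j\ge0$, put $T_j=2^{-j}T$ and $E_{j,v}=\{F_v>2T_j\}$. Let $\Pi$ be the law of $2U_S$ for a uniformly random $S$. The variable

$$Z_j=\int\exp\left\{\tfrac n2P(E_{j,v})-nP_n(E_{j,v})\right\}d\Pi(v)$$

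has mean at most one. Hence, with probability at least $1-e^{-d}/2$, we have $Z_j\le2^{j+2}e^d$ for all $j$. We work on this event and that of Step 1.

Let $u$ be a unit vector supported on $S$, and let $Q$ be the law of $u+2^{-j}U_S$. Then $dQ/d\Pi\le\binom p{2k}2^{2k(j+1)}$. Jensen's inequality gives

$$\int\left\{\tfrac12P(E_{j,v})-P_n(E_{j,v})\right\}dQ(v)\le C(j+1)d/n.$$

The Lipschitz property gives, pointwise in $z$,

$$\mathbf 1\{F_u>3T_j\}-\varphi_S\le\int\mathbf 1_{E_{j,v}}\,dQ(v)\le\mathbf 1\{F_u>T_j\}+\varphi_S.$$

Combining the two displays with Step 1,

$$P(F_u>3T_j)\le2P_n(F_u>T_j)+C(j+1)d/n.$$

**Step 3:** Since $\sum_jT_j\mathbf 1\{F_u>T_j\}\le2F_u$,

$$\mathbb E\min(F_u,6T)\le\sum_{j\ge0}3T_j\,P(F_u>3T_j)\le12P_nF_u+CTd/n.$$

Finally, $\mathbb E(F_u-6T)_+\le\mathbb E|\langle z,u\rangle|^q/T^{q-1}\le Td/n$. Adding the two bounds and multiplying by $\rho$ proves the theorem. ∎

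## C Proofs of Theorem 1(a) and Theorem 4

**Proof of Theorem 1(a):** Let $\varepsilon=\sigma\sqrt{d/n}+\sqrt q(d/n)^{1-1/q}$ and $\rho=C'\varepsilon/\kappa$, where $C'$ is a large universal constant. Since $q\le\log(n/d)$,

$$\sqrt q\,(d/n)^{1/2-1/q}\le\sqrt q\,e^{1-q/2}\le\sqrt2.$$

So (2) gives $\rho\le r$. The event (4) and the event of Theorem 3 hold together with probability at least $0.9$.

On these events, suppose that $\|\hat\beta-\beta^*\|>\rho$. By convexity there is a $2k$-sparse $h$ with $\|h\|=\rho$ and $\mathcal L_n(\beta^*+h)\le\mathcal L_n(\beta^*)$. Since $|h|_\lambda\le\sqrt{6d}\,\rho$, equations (3) and (4) give $P_nD_h\le C\sigma\sqrt{d/n}\,\rho$. Theorem 3 and Assumption 4 then give $\kappa\rho^2/24\le C\varepsilon\rho$, which is false for large $C'$.

For $\mathcal P_\infty$, take $q=\log(n/d)$. ∎

**Proof of Theorem 4:** Both penalties satisfy

$$\Omega(\beta^*)-\Omega(\beta^*+h)\le\eta\Big(\sum_{j\le k}\lambda_j|h|_{(j)}-\sum_{j>k}\lambda_j|h|_{(j)}\Big)\le\eta\big(4\sqrt d\,\|h\|-|h|_\lambda\big).$$

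For L1, the first inequality follows from the triangle inequality and the monotonicity of $\lambda_j$. For Slope, it is shown in the proof of Theorem 6 of Dedieu (2018). The second inequality is Cauchy–Schwarz.

Let $\rho=C'\sqrt{d/n}/\kappa\le r$, and suppose that the error exceeds $\rho$. By convexity, some $h$ with $\|h\|=\rho$ gives an objective value no larger than that of $\beta^*$. On the event (4),

$$0\le P_nD_h\le\eta\big(4\sqrt d\,\rho-\tfrac12|h|_\lambda\big).$$

Hence $|h|_\lambda\le8\sqrt d\,\rho$ and $P_nD_h\le C\sqrt{d/n}\,\rho$. With Rademacher signs $\epsilon_i$, symmetrization, contraction and Lemma 1 give

$$\mathbb E\sup_{|h|_\lambda\le8\sqrt d\rho}(\mathbb ED_h-P_nD_h)\le16\sqrt d\,\rho\ \mathbb E\Big\|\frac1n\sum_i\epsilon_iz_i\Big\|_*\le C\sqrt{d/n}\,\rho.$$

By Markov's inequality, the supremum is at most $C\sqrt{d/n}\,\rho$ with probability at least $0.98$. On both events we get $\kappa\rho^2/2\le C\sqrt{d/n}\,\rho$, which is false for large $C'$. ∎

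## D Construction of the hard distributions

### D.1 An embedding lemma

Put

$$m=\lfloor k/2\rfloor,\quad A=\{1,\dots,m\},\quad u_0=\frac{\mathbf 1_A}{\sqrt m},\quad \mathcal H=u_0^\perp,\quad R=\frac1{40\kappa r},\quad a=\frac{u_0}R.$$

Note that $R\ge1\ge r$. Let $u$ be an $m$-sparse unit vector that vanishes on $A$, and let $0<\rho\le r$. The intended minimizer is

$$\beta^*=Ru_0+\theta,\qquad\theta=\rho u.$$

A *block* is a random pair $(Y,g)\in\mathbb R\times\mathcal H$. Its *slack* is $s=Y+\langle g,\theta\rangle$, so the point $(1+Y)a+g$ has margin $1+s$ at $\beta^*$. We consider three conditions.

- **(B1)** $\mathbb E|s|\le1$, $\|Y\|_{L_q}\le\sqrt q$, and $\|\langle g,v\rangle\|_{L_q}\le\sqrt q/2$ for all unit vectors $v$.
- **(B2)** $\mathbb E[g\mid s]=0$ on $\{s<0\}$. Also $\|Y\mathbf 1\{s<0\}\|_{\psi_2}\le1$ and $\|g_j\mathbf 1\{s<0\}\|_{\psi_2}\le\sigma/2$ for all $j$.
- **(B3)** For all $h\in\mathcal H$ with $\|h\|\le2r$,
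$$\Gamma(h):=\mathbb E\big[(-s-\langle g,h\rangle)_+-(-s)_+\big]\ge40\kappa\|h\|^2.$$

Condition (B2) is automatic when $s\ge0$.

Given a block, we draw the following variables independently:

- $V$, with the symmetric triangular density $f_V$ on $[1-\omega,1+\omega]$;
- $B$, a Bernoulli variable with mean $1/(100n)$;
- $w$, equal to $\pm\sigma/10$ times an element of a fixed orthonormal basis of $(\beta^*)^\perp$, with uniform sign and uniform index.

We set $z=Vz'$, where

$$z'=\begin{cases}(1+2\omega)\{(1+Y)a+g\}&\text{with probability }1/20,\\ a+Bw&\text{with probability }1/2,\\ -ba&\text{with probability }9/20.\end{cases} \tag{5}$$

Finally, $y$ is an independent uniform sign and $x=yz$. The last two lines of (5) fix the length of $\beta^*$. The variables $V$ and $Bw$ make the risk smooth without losing curvature near $\beta^*$.

**Lemma 3.** Assume (B1)–(B3). For all small enough $\omega>0$ there is $b\in(0,1)$, depending only on $\omega$ and the law of $\min(s,0)$, such that this law belongs to $\mathcal P_q$ and has minimizer $\beta^*$. If (B1) holds for all $q\ge2$, the law belongs to $\mathcal P_\infty$.

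**Proof:**

**Step 1 (smoothness).** We have $\mathcal L(\beta)=\mathbb E\psi(\langle z',\beta\rangle)$, where $\psi(v)=\mathbb E(1-Vv)_+$. Here $\psi'(v)=-\mathbb E[V\mathbf 1\{Vv<1\}]$. The second derivative is $v^{-3}f_V(1/v)$ for $v>0$ and zero otherwise, so it is continuous with compact support. Since $\mathbb E\|z'\|^2<\infty$, the risk is twice continuously differentiable, with the gradient required in Assumption 1.

**Step 2 (stationarity).** For $\omega<1/2$ we have $V(1+2\omega)>1$, so blocks with $s\ge0$ do not enter the score. Write

$$(1+Y)a+g=(1+s)a+(g-\langle g,\theta\rangle a).$$

By (B2), the last term has conditional mean zero on $\{s<0\}$. Therefore

$$\nabla\mathcal L(\beta^*)=\Big(-\frac{\chi_\omega}{20}+\frac{\psi'(1)}2+\frac{9b}{20}\Big)a,\qquad \chi_\omega=-(1+2\omega)\,\mathbb E\big[(1+s)\,\psi'\big((1+2\omega)(1+s)\big)\big].$$

Choose $b$ to make the gradient vanish. As $\omega\to0$, we have $\psi'(1)\to-1/2$ and $\chi_\omega\to\chi=\mathbb E[(1+s)\mathbf 1\{s<0\}]\in[-1,1]$. Hence $b\to b_0=(5+\chi)/9\in[4/9,2/3]$.

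**Step 3 (growth of the limiting risk).** Let $\mathcal L^0$ be the risk with $\omega=0$ and $b=b_0$. For $\|\Delta\|\le r$, write $\Delta=\delta\beta^*+h$, where $\delta=\langle a,\Delta\rangle$ and $h\in\mathcal H$. Then $R|\delta|\le r$ and $\|h\|\le2r$. Since $\|\beta^*\|^2\le2R^2$,

$$\kappa\|\Delta\|^2\le4\kappa R^2\delta^2+2\kappa\|h\|^2\le|\delta|/10+2\kappa\|h\|^2.$$

At $\beta^*+\Delta$, a block has margin $(1+\delta)(1+s)+\langle g,h\rangle$. We use $\mathbb E|1+s|\le2$ for the first line of (5), and Jensen's inequality for the second. This gives

$$\mathcal L^0(\beta^*+\Delta)-\mathcal L^0(\beta^*)\ge\frac{\Gamma(h)-2|\delta|}{20}+\frac{(-\delta)_+}2+\frac{5+\chi}{20}\,\delta\ge\frac{\Gamma(h)}{20}+\frac{|\delta|}{10}\ge\kappa\|\Delta\|^2.$$

**Step 4 (growth of the smooth risk).** For $|v|\le\omega/4$ we have $\psi''(1+v)\ge1/(4\omega)$. By convexity, for all real $v$,

$$\psi(1+v)-\psi(1)-\psi'(1)v\ge\min\{v^2/(8\omega),\ |v|/32\}.$$

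By Step 2, the excess risk is an average of non-negative Taylor remainders of $\psi$. Keep only those from the finitely many atoms $a+w$, which span $\mathbb R^p$. For some $c_*>0$ that does not depend on $\omega$, we get

$$\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)\ge c_*\min(\|\Delta\|^2/\omega,\ \|\Delta\|).$$

This is at least $\kappa\|\Delta\|^2$ when $\omega$ and $\|\Delta\|$ are both at most $c_*/\kappa$. On the set $c_*/\kappa\le\|\Delta\|\le r$, the risk $\mathcal L$ converges uniformly to $\mathcal L^0$ as $\omega\to0$. Step 3 therefore gives Assumption 4 for small $\omega$. Uniqueness of the minimizer follows by convexity.

**Step 5 (moments).** Take $\omega$ so small that $V(1+2\omega)\le1.1$. For unit vectors $v$,

$$|\langle z,v\rangle|\le1.1\big\{(1+|Y|)\|a\|+|\langle g,v\rangle|+\sigma/10\big\},$$

$$|\xi_j|\le1.1\big\{(1+|Y|\mathbf 1\{s<0\})|a_j|+|g_j|\mathbf 1\{s<0\}+\sigma/10\big\}.$$

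By (2), $\|a\|\le40c_0$ and $|a_j|\le70c_0\sigma$. For small $c_0$, conditions (B1) and (B2) give Assumptions 3($q$) and 2. ∎

We apply the lemma to finite families of vectors $u$ in which $\min(s,0)$ has a common law. We then use common values of $\omega$ and $b$. Setting $B=0$ changes the law of one observation by at most $1/(100n)$ in total variation. After that change, **the observation is a randomized function of the block, and this function does not depend on $u$**.

### D.2 Curvature from points outside the margin

Every block below is a mixture of at most three parts: an *inner part* of mass at most $1/4$, an *outer part*, and the atom $(0,0)$ with the remaining mass. Each part contributes a non-negative amount to $\Gamma$. Put $\bar\kappa=10^4\kappa$.

The outer part depends on a subspace $\mathcal F\subseteq\mathcal H$ containing $\theta$, a number $t_0\ge-2\rho$, and a function $\ell\ge1/8$. It is defined in three steps:

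1. Draw $t\in[t_0,4r]$ with sub-probability density $\bar\kappa/\ell(t)$.
2. Draw a standard Gaussian vector $G$ on $\mathcal F$, and set $(Y,g)=\ell(t)(t,G)$.
3. If $s<0$, *discard* the pair by replacing it with $(0,0)$.

The total mass is at most $48\bar\kappa r\le1/4$. The discarded mass is

$$\zeta=\bar\kappa\int_{t_0}^{4r}\frac{\mathbb P(N>t/\rho)}{\ell(t)}\,dt.$$

The outer part is empty if $t_0>4r$.

**Lemma 4.** Let $\|h\|\le2r$, and let $h_{\mathcal F}$ be the projection of $h$ on $\mathcal F$. The outer part contributes at least $500\kappa(\|h_{\mathcal F}\|-t_0-2\rho)_+^2$ to $\Gamma(h)$.

**Proof:** The factor $\ell(t)$ cancels. With $v=t+\langle G,\theta\rangle$, the contribution is

$$\bar\kappa\,\mathbb E\int_{t_0}^{4r}(-v-\langle G,h\rangle)_+\mathbf 1\{v\ge0\}\,dt.$$

The event $\{|\langle G,\theta\rangle|\le2\rho,\ \langle G,h\rangle\le-\|h_{\mathcal F}\|\}$ has probability at least $0.158-0.046>0.1$. On it, $v$ covers $[t_0+2\rho,2r]$, so the integral is at least $\frac12(\|h_{\mathcal F}\|-t_0-2\rho)_+^2$. ∎

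For $\rho_0\ge8\rho$, the *outer part with threshold $\rho_0$* is the case $\ell\equiv1/8$, $t_0=\rho_0/4$. It has three properties.

- **(O1)** It contributes at least $125\kappa\|h_{\mathcal F}\|^2$ to $\Gamma(h)$ when $\|h\|\le2r$ and $\|h_{\mathcal F}\|\ge\rho_0$.
- **(O2)** Its discarded mass satisfies $\zeta\le\frac14\mathbb P(N>\rho_0/(4\rho))$.
- **(O3)** Conditionally on this part, (B1) holds for all $q\ge2$, because $|Y|\le1/2$ and $g\in\{G/8,0\}$.

In every inner part below, $g$ is centered Gaussian with covariance at most $I/64$. Moreover, $|Y|$ and $|s|$ are each bounded by one eighth of a sum of two absolute standard Gaussians. These parts therefore also satisfy (B1) for all $q\ge2$.

## E Proof of Theorem 1(b)

**Step 1 (reduction).** We use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023). For $m\le p'/8$, it provides $m$-subsets of a set of size $p'$ with pairwise Hamming distance at least $m/2$ and log-cardinality at least $\frac m8\log(1+\frac{p'}{2m})$.

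Apply it outside $A$ and normalize the indicators. Since $p\ge C_0k$, we obtain a set $\mathcal U$ of unit vectors with pairwise distances at least $1/\sqrt2$ and $\log|\mathcal U|\ge\max(cd,\log16)$.

Suppose that the block laws $Q_u$ satisfy $n\,\mathrm{KL}(Q_u\|Q_0)\le\frac14\log|\mathcal U|$ for a common law $Q_0$. By Fano's inequality, any test based on the blocks has average error probability at least $1/2$. By the remark after Lemma 3, any estimator then has error at least $\rho/3$ with probability at least $0.49$, for some $u$.

It remains to construct such a family for each of the two terms. In both cases $\mathcal F=\mathcal H$.

**Step 2 (the design term).** As in nonregular regression (Smith, 1994), the parameter will affect only the support of the data. Let $\pi=c_1d/n$ for a small constant $c_1$. Use no inner part, and set

$$\ell_0=\frac{\pi^{-1/q}}8,\qquad\rho=\frac{\pi\ell_0}{\bar\kappa},\qquad t_0=-2\rho,\qquad\ell(t)=\max\Big\{\frac18,\ \ell_0e^{-(t+2\rho)/\rho}\Big\}.$$

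By (2), $\rho\le r$. Lemma 4 gives (B3), and (B2) holds because $s\ge0$.

For (B1), regard $\ell$ as a random variable equal to zero off the outer part. Then

$$\mathbb E\ell^q=\bar\kappa\int\ell(t)^{q-1}dt\le48\bar\kappa r\,8^{-q}+\bar\kappa\rho\,\ell_0^{q-1}\le2\cdot8^{-q}.$$

So $\|\ell\|_{L_q}\le1/5$. Since $|Y|\le4\ell$ and $\mathbb E|s|\le5\,\mathbb E\ell$, condition (B1) holds.

Let $Q_0$ be the law without discarding. Its atom has mass $\nu\ge1/2$. Hence

$$\mathrm{KL}(Q_u\|Q_0)=(\nu+\zeta)\log(1+\zeta/\nu)\le2\zeta.$$

Moreover,

$$\zeta\le\pi\int_{-2}^\infty e^{v+2}\,\mathbb P(N>v)\,dv\le e^{5/2}\pi.$$

For small $c_1$, Step 1 applies with $\rho\ge c(d/n)^{1-1/q}/\kappa$.

For $\mathcal P_\infty$, take $\ell_0=1/8$ instead. Then $\ell\equiv1/8$, condition (B1) holds for all $q$, and $\rho\ge cd/(n\kappa)$.

**Step 3 (the score term).** Put $\rho_0=\sigma/\bar\kappa$ and $\rho=c_1\rho_0\sqrt{d/n}\le\min(r,\rho_0/8)$. Use the outer part with threshold $\rho_0$. Add an inner part of mass $1/4$ with

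$$g=\sigma G/8,\qquad s=\sigma\rho_0N/8,\qquad Y=s-\langle g,\theta\rangle,$$

where $G$ is standard Gaussian on $\mathcal H$ and independent of $N$. Since $\sigma^2\le\kappa$, we have $\sigma\rho_0\le10^{-4}$. Conditions (B1) and (B2) hold, and the law of $\min(s,0)$ does not depend on $u$.

For $\|h\|\le\rho_0$, the inner part contributes

$$\frac{\sigma}{32\sqrt{2\pi}}\Big(\sqrt{\rho_0^2+\|h\|^2}-\rho_0\Big)\ge\frac{\sigma\|h\|^2}{243\rho_0}\ge40\kappa\|h\|^2$$

to $\Gamma(h)$, where $\sqrt{2\pi}$ is the Gaussian normalizing constant. Together with (O1), this proves (B3).

Let $Q_0$ have $\theta=0$ in the inner part and no discarding in the outer part. By (O2) and Chebyshev's inequality, $\zeta\le4\rho^2/\rho_0^2$. Revealing which part was drawn can only increase the divergence, so

$$\mathrm{KL}(Q_u\|Q_0)\le\frac{\rho^2}{8\rho_0^2}+2\zeta\le\frac{9c_1^2d}{n}.$$

Step 1 applies with $\rho\ge c(\sigma/\kappa)\sqrt{d/n}$, and these laws belong to $\mathcal P_\infty$. The larger of the two lower bounds is at least half their sum. ∎

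## F Proof of Theorem 2

**Step 1 (the distribution).** Fix a set $S$ of $m$ coordinates outside $A$, and let $S'$ be the complement of $A\cup S$. With $\tau=\sqrt{\log(p/n)}$, put

$$u=\frac{\mathbf 1_S}{\sqrt m},\qquad\gamma=\frac\tau{11}\sqrt{\frac mn},\qquad\rho_0=\frac\gamma{\bar\kappa},\qquad\rho=\frac{\rho_0}8.$$

Since $\gamma\le\sqrt{d/n}$, we have $\gamma\le1$ and $\rho\le r$.

Use the outer part with threshold $\rho_0$ and $\mathcal F=\mathbb R^S$. Add an inner part of mass $1/4$ with

$$g=(\gamma G_S+G_{S^c})/8,\qquad Y=-\langle g,\theta\rangle,$$

where $G$ is standard Gaussian on $\mathcal H$. Its slack is zero, and it contributes at least $\frac1{81}\max(\gamma\|h_S\|,\|h_{S^c}\|)$ to $\Gamma(h)$.

For $\|h\|\le2r$, this contribution is at least $80\kappa\|h_{S^c}\|^2$. It is also at least $80\kappa\|h_S\|^2$ when $\|h_S\|\le\rho_0$, and (O1) covers larger $\|h_S\|$. So (B3) holds, and Lemma 3 gives a law in $\mathcal P_\infty$.

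**Step 2 (the event).** Let $I$ index the observations drawn from the inner part. Let $\mathbb G$ be the matrix whose rows are their vectors $G$, restricted to $S\cup S'$. Complete it to $n$ rows with independent Gaussian entries. With probability at least $0.9$, the following hold together:

- no observation has $B=1$;
- $\|\mathbb G_S\|_{\mathrm{op}}\le3\sqrt n$, which fails with probability at most $e^{-n/2}$ because $m\le n$;
- the columns of $\mathbb G_{S'}$ satisfy the conclusion of Lemma 2.

This event does not involve $\Omega$. On it, suppose for contradiction that $\|\hat\beta-\beta^*\|<\rho/4$.

**Step 3 (optimality conditions).** There is a subgradient $v\in\partial\Omega(\hat\beta)$ that is a non-negative combination of the points $z_i$ with $\langle z_i,\hat\beta\rangle\le1$. Comparing $\hat\beta$ with its signed permutations gives

$$v_j\hat\beta_j\ge0\ \text{ for all }j,\qquad|\hat\beta_i|>|\hat\beta_j|\ \Rightarrow\ |v_i|\ge|v_j|. \tag{6}$$

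Strict monotonicity gives $v_j\hat\beta_j>0$ whenever $\hat\beta_j\ne0$. Since $\hat\beta_S\ne0$, we have $\langle v_S,\hat\beta_S\rangle>0$.

Only inner and outer observations have non-zero coordinates outside $A$. So, for some $\alpha\in\mathbb R^n$ supported on $I$,

$$v_{S'}=\mathbb G_{S'}^\top\alpha,\qquad v_S=\gamma\,\mathbb G_S^\top\alpha+v^{\mathrm{out}}.$$

Here $v^{\mathrm{out}}$ is a non-negative combination of the vectors $g$ of those outer observations whose margin at $\hat\beta$ is at most one.

**Step 4 (an upper bound).** For such an outer observation,

$$(1+Y)\langle a,\hat\beta\rangle+\langle g,\hat\beta_S\rangle\le1.$$

We also have $Y\ge t_0/8=\rho/4$ and $\langle a,\hat\beta\rangle\ge1-10c_0\rho$. The first term thus exceeds one, so $\langle g,\hat\beta_S\rangle<0$. Using $\|\hat\beta_S\|\le5\rho/4$, we obtain

$$0<\langle v_S,\hat\beta_S\rangle\le3\gamma\sqrt n\,\|\alpha\|\cdot\tfrac54\rho=\tfrac{15}{44}\,\tau\sqrt m\,\rho\,\|\alpha\|. \tag{7}$$

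In particular, $\alpha\ne0$.

**Step 5 (a lower bound).** Fewer than $m/4$ coordinates satisfy $|\hat\beta_j-\beta^*_j|\ge\rho/(2\sqrt m)$. By Lemma 2, at least $n\ge m$ coordinates of $S'$ have $v_j\ge\tau\|\alpha\|$. One of them therefore has $|\hat\beta_j|<\rho/(2\sqrt m)$.

At least $3m/4$ coordinates $i\in S$ have $\hat\beta_i>\rho/(2\sqrt m)$. By (6), each of them has $v_i\ge\tau\|\alpha\|$, and the other coordinates contribute non-negative terms. Hence

$$\langle v_S,\hat\beta_S\rangle\ge\tfrac38\,\tau\sqrt m\,\rho\,\|\alpha\|.$$

This contradicts (7). Therefore $\|\hat\beta-\beta^*\|\ge\rho/4\ge c\kappa^{-1}\sqrt{k\log(p/n)/n}$. ∎

## G Proof of Theorem 5

We use the pairwise correlation method of Feldman et al. (2017a), with Hermite expansions as in Diakonikolas et al. (2017). Put

$$K=\frac m{8J}\ge2,\qquad n_0=\min(n,K^2),\qquad\nu=\frac{n_0}{8n},\qquad\gamma=\frac12\sqrt{\frac K{n_0}}\le\frac12,$$

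$$\rho_0=\frac{\nu\gamma}{2\bar\kappa},\qquad\rho=\frac{\rho_0}{8\sqrt{\log n}}.$$

Then $\rho$ has the order stated in the theorem, and $\rho\le r$ by (2).

**Step 1 (the directions).** We use the design of Nisan and Wigderson (1994). Choose a prime $p_1\in[p/(4m),p/(2m)]$. Since $p\ge k^2\ge1024$, we have $p_1\ge\max(m,p^{1/3})$.

Consider the polynomials of degree at most $8J$ over $\mathbb F_{p_1}$, and their graphs over $m$ fixed points. These are $m$-subsets of a set of size $mp_1\le p-m$, and any two share at most $8J$ elements. Place them outside $A$. Their normalized indicators form a set $\mathcal U$ with

$$|\mathcal U|\ge p^{(8J+1)/3},\qquad0\le\langle u,u'\rangle\le1/K\quad\text{for }u\ne u'.$$

In particular, $\|u-u'\|\ge1$.

**Step 2 (the distributions).** Use the outer part with threshold $\rho_0$ and $\mathcal F=\mathcal H$. Add an inner part of mass $\nu$ with

$$g=\tfrac18\{G-(1-\gamma)\langle G,u\rangle u\},\qquad s=\tfrac18\gamma\rho|N'|,\qquad Y=s-\langle g,\theta\rangle,$$

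where $G$ is standard Gaussian on $\mathcal H$ and independent of $N'$.

The variable $\langle g,h\rangle$ is Gaussian, with standard deviation at least $\gamma\|h\|/8$. So the inner contribution to $\Gamma(h)$ is at least

$$\frac{\nu\gamma}8\,\mathbb E(\|h\|N-\rho|N'|)_+\ge\frac{\nu\gamma}{300}\min(\|h\|,\ \|h\|^2/\rho).$$

For the last inequality, restrict to the event $\{N\ge1,\ |N'|\le\frac12\min(1,\|h\|/\rho)\}$. The bound exceeds $40\kappa\|h\|^2$ when $\|h\|\le\rho_0$. Together with (O1), this gives (B3). Lemma 3 yields laws $P_u\in\mathcal P_\infty$.

Let $\tilde P_u$ be the version with $B=0$ and no discarding. By (O2), $\zeta\le n^{-2}$, so $\mathrm{TV}(P_u,\tilde P_u)\le1/(4n)$.

Let $P_0$ be obtained from $\tilde P_u$ by changing the inner part: $Y$ keeps its law, and $g=G'/8$ for an independent standard Gaussian vector $G'$ on $\mathcal H$. The law $P_0$ does not depend on $u$. We write $\mathbb E_0$ for expectation under its inner part.

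**Step 3 (correlations).** Put $W=8Y/(\gamma\rho)$ and $X=8\langle g,u\rangle$. Under the inner part of $P_u$, the pair $(W,X)$ is distributed as $(|N'|-N,\gamma N)$. Let $f(w,x)$ be its density, and let $\varphi$ be the standard Gaussian density. The inner likelihood ratio is

$$L_u=f(X\mid W)/\varphi(X).$$

With $v=x/\gamma$,

$$\frac{f(w,x)}{\varphi(x)}\le\frac1\gamma\exp\Big\{-\frac38\big(v^2+(w+v)^2\big)\Big\}\le\frac1\gamma e^{-3w^2/16}.$$

Integrating against $f(x\mid w)\,dx\,dw$ gives $\mathbb E_0L_u^2\le5/\gamma$.

Let $H_j$ be the orthonormal Hermite polynomials. Expanding $L_u$ in the variable $X$ gives

$$\mathbb E_0[L_uL_{u'}]=1+\sum_{j\ge1}b_j\langle u,u'\rangle^j,\qquad b_j=\mathbb E\Big[\big(\mathbb E[H_j(\gamma N)\mid |N'|-N]\big)^2\Big].$$

Clearly $b_1\le\gamma^2$. Cramér's inequality $H_j(x)^2\le1.2\,e^{x^2/2}$ gives $b_j\le1.2(1-\gamma^2)^{-1/2}\le2$ for all $j$. Hence, for $u\ne u'$,

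$$0\le\mathbb E_0[(L_u-1)(L_{u'}-1)]\le\frac{\gamma^2}K+\frac4{K^2}\le\frac5{n_0}.$$

**Step 4 (one query).** Fix a query $\phi$, and put $v_0=P_0\phi\,(1-P_0\phi)$. Let $\bar\phi$ be the conditional mean of $\phi$ given an inner block. Inner observations have total mass $\nu'=\nu/20=n_0/(160n)$, so

$$\tilde P_u\phi-P_0\phi=\nu'\,\mathbb E_0[(L_u-1)\bar\phi],\qquad\nu'\,\mathrm{Var}_0(\bar\phi)\le v_0.$$

Call $u$ *exposed* if $|\tilde P_u\phi-P_0\phi|>\frac14\sqrt{v_0/n}$. Suppose that $M\ge1$ vectors are exposed, which forces $v_0>0$. Sum the differences with their signs, apply Cauchy–Schwarz, and use Step 3:

$$\frac{M^2}{16n}\le\nu'\Big(\frac{5M}\gamma+\frac{5M^2}{n_0}\Big)=\frac{Mn_0}{32n\gamma}+\frac{M^2}{32n}.$$

Thus $M\le n_0/\gamma\le2K^{5/2}\le p^{3/2}$.

If $u$ is not exposed, put $\Delta=|P_u\phi-P_0\phi|$ and $v_u=P_u\phi\,(1-P_u\phi)$. Since $v_0\le v_u+\Delta$,

$$\Delta\le\frac1{4n}+\frac14\sqrt{\frac{v_u+\Delta}n}\le\frac3{8n}+\frac14\sqrt{\frac{v_u}n}+\frac\Delta8.$$

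It follows that $\Delta\le\max\{1/n,\sqrt{v_u/n}\}$. So $P_0\phi$ is a valid answer under $P_u$.

**Step 5 (conclusion).** Let the oracle answer $P_0\phi$ whenever this is valid, and the true mean otherwise. Fix the algorithm's random seed, and run it on the answers $P_0\phi$.

Its queries expose at most $p^{J+3/2}$ vectors. For every other $u$, the run under $P_u$ is identical and has the same output. That output is at distance less than $\rho/2$ from at most one of the minimizers. For a uniformly random $u$, the probability of an error below $\rho/2$ is therefore at most

$$\frac{p^{J+3/2}+1}{p^{(8J+1)/3}}\le\frac2{\sqrt p}<0.1.$$

After averaging over the seed, some $u\in\mathcal U$ satisfies the same bound. ∎
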